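# THE WORST CASE OF LEMARÉCHAL'S VARIABLE METRIC BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In 1978, Lemaréchal combined cutting planes with the BFGS formula and proved that the resulting algorithm meets its stopping test after finitely many iterations. We determine *how many*, in the worst case over all dimensions and up to a constant factor in the exponent.

Let $\varepsilon$ be the tolerance. For convex functions whose subgradients and initial gap are bounded by 1, the answer is $(1/\varepsilon)^{\Theta(1/\sqrt\varepsilon)}$. If the gradient is also Lipschitz, with a fixed and sufficiently large constant, it is $\exp\Theta(\sqrt{\varepsilon^{-1}\ln(1/\varepsilon)})$. Without the BFGS update, $O(\varepsilon^{-2})$ iterations suffice.

## ABSTRACT

In Section 1, we recall the algorithm, state the result and compare it with earlier work.

In Section 2, we construct $s!$ successive projections onto shrinking polyhedra in dimension $3s+1$.

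In Section 3, we build a differentiable convex function on which the algorithm, started from the identity matrix, goes through all these projections. This gives the lower bound.

In Section 4, we bound the number of null-steps for an arbitrary positive definite matrix and deduce the matching upper bound.

In Section 5, we discuss safeguards and the scope of the example.

## 1. BASIC CONCEPTS

1.1. Let $f$ be a finite convex function on a Euclidean space with scalar product $(\cdot,\cdot)$. At any $x$ we can compute $f(x)$ and one subgradient $g(x)$. The algorithm of [7, Section 4.3] maintains:

- a center $x$;
- a positive definite matrix $A=H^{-1}$;
- a bundle of linearizations $\ell_i\le f$, with gradients $g_i$ and errors $\alpha_i=f(x)-\ell_i(x)$.

At first $x=x_1$, $A=I$, and the bundle consists of the linearization at $x_1$. Nothing is ever deleted. Numbers $0<m_2<m_1<1$ are fixed.

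*Step 1.* Solve
$$\min\ v+\tfrac12(d,Ad)\quad\text{subject to}\quad (g_i,d)-\alpha_i\le v\ \text{ for all } i. \tag{1}$$
If $v\ge-\varepsilon$, stop.

*Step 2 (null-step).* If $f(x+d)>f(x)+m_2v$, add the linearization at $x+d$ and return to Step 1.

*Step 3 (serious step).* Otherwise find $t\ge1$, keeping $t=1$ if it qualifies, such that
$$f(x+td)\le f(x)+m_2tv,\qquad (g(x+td),d)\ge m_1v. \tag{2}$$
With $y=g(x+td)-g(x)$, replace $A$ by
$$A-\frac{Ad\,d^TA}{(d,Ad)}+\frac{yy^T}{t\,(y,d)}. \tag{3}$$
Move the center to $x+td$, add the linearization there and return to Step 1.

1.2. Theorems 2 and 3 of [7] show that the algorithm stops if $f$ is bounded below and the subgradients are bounded. We normalize these two hypotheses:
$$f(x_1)-\inf f\le1,\qquad |g(x)|\le1\ \text{ for all }x. \tag{4}$$
Consider the convex functions, in all dimensions, that satisfy (4) and have an $S$-Lipschitz gradient. The value $S=\infty$ means that differentiability is not required. Let $N(\varepsilon,S)$ be the largest possible number of executions of Step 1 on such a function. Throughout, unspecified constants depend only on $m_1$ and $m_2$.

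**Theorem 1:** *There are positive constants $c,C,S_0,\varepsilon_0$ such that, for $0<\varepsilon\le\varepsilon_0$, $S_0\le S\le\infty$ and $R=\min(S,1/\varepsilon)$,*
$$c\sqrt{\frac{\ln(1/\varepsilon)\,\ln R}{\varepsilon}}\ \le\ \ln N(\varepsilon,S)\ \le\ C\sqrt{\frac{\ln(1/\varepsilon)\,\ln R}{\varepsilon}}.$$
*The lower bound is given by a continuously differentiable function of at most $1/\varepsilon$ variables, on which every serious step has $t=1$.*

The two formulas of the Summary correspond to $S=\infty$ and to fixed $S$. In particular, the termination theorems of [7] cannot be improved to a polynomial bound, even for smooth functions.

1.3. When $A$ is a controlled multiple of the identity, polynomial bounds are known from Kiwiel [5], Du and Ruszczyński [4], and Díaz and Grimmer [3]. Their type of argument allows $O(\|H\|/\varepsilon)$ consecutive null-steps. Combined with Section 4.1 below, this would give only $\ln N=O(\varepsilon^{-1}\ln R)$.

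Later quasi-Newton bundle methods, such as [9], update the matrix from the Moreau–Yosida regularization instead of using (3). The studies [8] and [14] concern BFGS without a bundle. We know of no published complexity bound for the algorithm of 1.1.

The closest lower bounds that we know are exponential in the dimension and concern other algorithms. One is the example of Nemirovski and Nesterov for the unstabilized cutting-plane method [10, Section 3.3.2]. Another is that of De Loera, Haddock and Rademacher [2] for Wolfe's minimum-norm algorithm. Like [2], we use recursion in the manner of Klee and Minty [6]. Here, however, the growth must be factorial, and the bad metric must be produced by the algorithm itself.

We also borrow Powell's determinant argument [11], the elliptical potential argument of [1] and [12], and smooth convex interpolation [13]. The forms that we need are proved below.

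1.4. Two elementary facts will be used repeatedly. First, (1) has a unique solution. A feasible pair $d,v$ is this solution if and only if there are multipliers $\lambda_i\ge0$, of sum 1 and carried by the active constraints, with
$$d=-H\sum\lambda_ig_i. \tag{5}$$
In that case $v=-(d,Ad)-\sum\lambda_i\alpha_i$, so $(d,Ad)\le|v|$.

Second, replace $f(x)$ by $a^2f(x/a)$, $x_1$ by $ax_1$ and $\varepsilon$ by $a^2\varepsilon$. Then all points and subgradients are multiplied by $a$, while the matrices, the number of iterations and $S$ are unchanged.

## 2. A LONG SEQUENCE OF PROJECTIONS

### 2.1. Motivation

A series of null-steps resembles the repeated projection of the origin onto a polyhedron, with a most violated constraint added each time. We first show how long this process can be.

**Theorem 2:** *There is an absolute constant $C_0$ with the following property. For $s\ge2$, $r=3s+1$ and $T=s!$, there exist points $P_1,\dots,P_T\in\mathbb R^r_+$ and vectors $\nu_1,\dots,\nu_T\in\mathbb R^r$, with $|P_j|\le1$ and $|\nu_i|\le s^{C_0s}$, such that*

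(i) *$(\nu_i,P_j)$ is $\ge1$ for $i<j$, is $0$ for $i=j$, and is $\ge0$ for $i>j$;*

(ii) *$P_j$ is a nonnegative combination of those $\nu_i$, $i<j$, for which $(\nu_i,P_j)=1$.*

The construction is a counter. Each digit raises "flags" $z_a$ one after another and advances a "clock" of its own. The lower digits reuse all but two of these flags, on a smaller scale. This sharing is what gives factorial growth.

### 2.2. The Construction

Put $n=2s$ and $W=72n^3$. For an affine function $c$, let $\|c\|$ be the $\ell_1$-norm of its gradient.

For $k=0,\dots,s$ we construct a *counter of order $k$*. This is a finite sequence of points in the variables $z_1,\dots,z_{2k},t_1,\dots,t_k$. It starts at the origin, and an affine function is attached to every point but the last. We require three properties.

(A) At all the points, $0\le z_a\le2$ and $0\le t_i\le n$. All the functions satisfy $1\le\|c\|\le(27n^2)^k$.

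(B) Each function is $1$ at its own point, at most $1$ at the earlier points, and at most $0$ at the later points.

(C) Let $P$ be one of the points. Let $\pi$ be a vector whose $t_i$-entries are $W^it_i(P)$, and whose $z_a$-entries lie in $[0,2]$ and vanish when $z_a(P)=0$. Then
$$\pi=-\sum\lambda_c\nabla c,\qquad\lambda_c\ge0,\qquad\sum\lambda_c\|c\|\le8n^2W^k,$$
where $c$ ranges over functions that are attached to earlier points and vanish at $P$.

The counter of order 0 is a single point. To pass from $k-1$ to $k$, write $t=t_k$. Let $e_a$ and $e_t$ be the unit vectors of $z_a$ and $t$, and put $u_a=e_1+\dots+e_a$, $u_0=0$.

*Run 0* is the single point $u_1$. For $1\le a\le 2k-1$, *run $a$* consists of the points
$$u_{a+1}+ae_t+\iota_a(P'),$$
where $P'$ goes through the counter of order $k-1$. The map $\iota_a$ keeps $t_1,\dots,t_{k-1}$, divides the $2k-2$ flags by $4n$, and places them in the positions other than $a$ and $a+1$.

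The new sequence lists, for $a=0,1,\dots,2k-1$, the point $u_a+ae_t$ followed by run $a$. Define
$$I_a=1-z_a,\qquad K_a=a-t+2n(z_a-1),\qquad 1\le a\le2k,$$
and attach the functions as follows.

- The point $u_a+ae_t$ receives $I_{a+1}$.
- The last point of run $a$ receives $K_{a+1}$, unless it ends the sequence.
- Any other point of run $a$, coming from a point $P'$ with function $c$, receives
$$\hat c=c\circ\varphi_a+9n\|c\|\,(K_{a+1}-1).$$

Here $\varphi_a$ is the affine map that recovers $P'$. It subtracts $u_{a+1}$, drops $z_a,z_{a+1},t$, and multiplies the other flags by $4n$.

The number $T_k$ of functions satisfies $T_k=1+(2k-1)(2+T_{k-1})$. Hence $T_s\ge s!$.

### 2.3. Justification

*Property (A).* The flags do not exceed $1+1/(2n)$, and $t<n$. Also $\|I_a\|=1$, $\|K_a\|=2n+1$, and
$$1\le\|\hat c\|\le(2n+2)\,9n\|c\|\le27n^2\|c\|. \tag{6}$$

*Property (B).* The flag $z_{a+1}$ is always nonnegative. It is 0 at $u_a+ae_t$ and at least 1 afterwards. This settles $I_{a+1}$.

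Next, $K_{a+1}$ equals 1 on run $a$, and it is nonpositive at every other point. Indeed, before run $a$ we have $z_{a+1}\le\frac12$, while $a+1\le n$. After run $a$, either $t=a+1$ and $z_{a+1}=1$, or $t\ge a+2$ and $z_{a+1}\le1+1/(2n)$. This settles $K_{a+1}$.

On run $a$, the function $\hat c$ therefore reproduces the values of $c$. At any other point the entries of $\varphi_a$ are at most $8n$ in absolute value, and $c(0)\le1$. Thus $\hat c\le1+8n\|c\|-9n\|c\|\le0$.

*Property (C).* Let $P$ belong to run $a\ge1$ and come from $P'$. Define $\pi'$ by keeping the entries of $\pi$ on the lower clocks. On a flag that is positive at $P'$, take the corresponding entry of $\pi$ divided by $4n$. On the other flags take 0.

Apply (C) to $\pi'$, and give each $\hat c$ the multiplier $\lambda_c$ of $c$. This reproduces $\pi$ on the lower clocks and on the flags that are positive at $P'$. It also adds $\rho(e_t-2ne_{a+1})$, where
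$$\rho=9n\sum\lambda_c\|c\|\le W^k\le\pi_t .$$
The function $K_a$ is earlier and vanishes at $P$. Give it the multiplier $\pi_t-\rho$, which adds $(\pi_t-\rho)(e_t-2ne_a)$.

What remains of $\pi$ is a nonnegative combination of vectors $e_b$ with $b\le a+1$ and $z_b(P)=1$. Its total weight is at most $2n\pi_t+2n$, and the functions $I_b$ supply it. By (6), the weighted sum of all the multipliers is at most $(4n+2)\pi_t+2n\le8n^2W^k$.

At $u_a+ae_t$ with $a\ge1$, the same argument applies with $\rho=0$ and $b\le a$. At $u_1$ only $I_1$ is needed, and at the origin $\pi=0$. The induction is complete.

**Proof of Theorem 2:** Take the counter of order $s$ and add a variable $z_0$. Replace each point $P$ by $\bar P=e_0+P$, and its function $c$ by the vector
$$\nu=(1-c(0))e_0-\nabla c.$$
Put the origin in front of the sequence, with the vector $e_0$. For every point $Q$ of the counter we have $(\nu,\bar Q)=1-c(Q)$, so (B) gives (i).

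Let $\Omega$ be diagonal, with entry $W^{s+1}$ on $z_0$, entry 1 on the flags and entry $W^i$ on $t_i$. Apply (C) to $\pi=\Omega P$. By (A) and (B), $1-c(0)\le n\|c\|$. Hence the corresponding combination of the vectors $\nu$ has $z_0$-entry at most $8n^3W^s\le W^{s+1}$. Adding a nonnegative multiple of $e_0$, we obtain $\Omega\bar P$.

Finally, put $\Gamma=\max|\Omega^{1/2}\bar P|\le s^{O(s)}$. Replace $\bar P$ by $\Omega^{1/2}\bar P/\Gamma$ and $\nu$ by $\Gamma\Omega^{-1/2}\nu$, and keep the first $s!$ terms. This preserves (i), gives (ii), and gives the bounds by (A). Q.E.D.

## 3. THE EXAMPLE

### 3.1. Motivation

The vectors $\nu_i$ are much too long to be subgradients. However, (1) measures subgradients in the norm $|g|_H=(g,Hg)^{1/2}$. We therefore use the serious steps to produce $r$ vectors that are short in the Euclidean norm and very long in this one.

We work with tolerance $\frac12$ and rescale at the end. Let $s,r,T$ be as in Theorem 2, and put
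$$\theta=\frac{\min(m_1,1-m_2)}{30},\qquad\sigma=1-2\theta,\qquad S_0=\frac{400}{\theta},\qquad M=\frac{\sqrt{\theta R}}{10}.$$
We take $\varepsilon_0\le1/S_0$, so that $M\ge2$. Let $b\ge2$ be the least integer such that
$$\beta:=\sqrt{2r}\,s^{C_0s}M^{1-b}\le\frac{\theta}{24T}. \tag{7}$$
Put $K=rb+1$. Let $M_k=0$ if $k\equiv1\pmod b$, and $M_k=M$ otherwise. In particular $M_1=M_K=0$.

### 3.2. The Serious Steps

Let $p_k,q_k$, $1\le k\le K$, be an orthonormal basis of $\mathbb R^{2K}$. Define
$$G_k=-2p_k+3q_k,\qquad\xi_1=0,\qquad\xi_{k+1}=q_k+\sigma G_{k+1},\qquad F_k=-(2-30\theta)(k-1),$$
and the affine *pieces*
$$\begin{aligned}
\mathcal G_k(x)&=F_k+(G_k,x),\\
\mathcal N_k(x)&=F_k-1-(q_k,x),\\
\mathcal J_k(x)&=\mathcal N_k(x)+\theta+2\theta\,[(G_k,x)+1]+M_k[(\xi_k,x)-1].
\end{aligned}$$
For the moment, the objective $F$ is the maximum of these $3K$ pieces. The starting point is $X_1=0$.

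Write $J_k=\nabla\mathcal J_k$, $y_k=J_k-G_k$ and $y_k'=G_{k+1}-J_k$. Substitution gives
$$\xi_{k+1}=M_k\xi_k+\eta_k,\qquad\text{where }\eta_k=\sigma y_k'-2\theta y_k. \tag{8}$$
At stage $k$, call the pieces of index less than $k$ *old*. From (8) and the definition of $\xi_{i+1}$ we obtain the following rule.

(∗) Suppose that $(y_i,d)=(y_i',d)=0$ for all $i<k$, and that $(G_k,d)=-\rho\le0$. Then, for $i<k$,
$$(G_i,d)=(J_i,d)=-\rho,\qquad(\xi_{i+1},d)=0,\qquad(q_i,d)=\sigma\rho.$$
Hence the move $d$ lowers every old piece by at least $\sigma\rho$.

We show by induction that the algorithm reaches a center $X_k$ with these properties:

- The bundle consists of $\mathcal G_k$ and the old pieces, and the latter are at most $F_k-30\theta$ at $X_k$.
- $X_k$ is orthogonal to $p_i,q_i$ for $i\ge k$, and $(\xi_k,X_k)=1$ if $k\ge2$.
- The matrix is
$$A=\sum_{i<k}\left(\sigma^{-1}y_iy_i^T+\sigma\,y_i'y_i'^T\right)+\sum_{i\ge k}\left(p_ip_i^T+q_iq_i^T\right). \tag{9}$$

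These hold for $k=1$. Note that if a positive definite matrix of order $2K$ is a sum of $2K$ terms $uu^T$, then the vectors $u$ are orthonormal for its inverse.

Let $H$ be the inverse of (9). Let $H'$ be the inverse of the matrix obtained from (9) by replacing $p_kp_k^T$ with $\sigma^{-1}y_ky_k^T$; we shall see that this is the next BFGS matrix. Put
$$Y_k=X_k-HG_k,\qquad Z_k=X_k+\tfrac12Hp_k,\qquad X_{k+1}=Z_k+H'q_k.$$
Rule (∗) applies to each of these three moves. For the third, $(y_k,H'q_k)=0$ gives $(G_k,H'q_k)=-1/\sigma$. We obtain the following table, in which $\tau\ge0$ and $F_k$ is subtracted from the value of each piece.

| $x$ | $(q_k,x)$ | $\mathcal G_k$ | $\mathcal N_k$ | $\mathcal J_k$ | old pieces, at most |
|---|---|---|---|---|---|
| $X_k$ | $0$ | $0$ | $-1$ | $-1+3\theta$ | $-30\theta$ |
| $Y_k$ | $-3$ | $-13$ | $2$ | $2-23\theta$ | $-13-4\theta$ |
| $Z_k$ | $0$ | $-1$ | $-1$ | $-1+\theta$ | $-1-28\theta$ |
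| $Z_k+\tau H'q_k$ | $\tau$ | $-1-\tau/\sigma$ | $-1-\tau$ | $-1-\tau+\theta-2\theta\tau/\sigma$ | $-1-\tau-28\theta$ |

At the first three points we have $(\xi_i,x)\le0$ for $i>k$. There, the pieces of index greater than $k$ are at most $F_{k+1}\le F_k-1$. So the largest pieces at $X_k,Y_k,Z_k$ are $\mathcal G_k,\mathcal N_k,\mathcal J_k$ respectively, each by a margin of at least $\theta$.

We now follow the algorithm, using (5) and the table.

*First iteration.* Multiplier 1 on $\mathcal G_k$ gives the trial point $Y_k$, with $v=-13$. The objective increases, so this is a null-step. It adds $\mathcal N_k$.

*Second iteration.* Multipliers $\frac14,\frac34$ on $\mathcal G_k,\mathcal N_k$ give the trial point $Z_k$, with $v=-1$. The objective decreases by $1-\theta\ge m_2$, and $(J_k,d)=-2\theta\ge-m_1$. So this is a serious step with $t=1$. Since $Ad=\frac12p_k$ and $(y_k,d)=\sigma$, formula (3) produces the inverse of $H'$.

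*Third iteration, for $k<K$.* Multiplier 1 on $\mathcal N_k$ gives the trial point $X_{k+1}$, with $v=-1-\theta$. At this point all pieces of index at most $k$ are $\le F_k-2=F_{k+1}-30\theta$. Also $(\xi_{k+1},X_{k+1})=1$, and the largest piece is $\mathcal G_{k+1}$.

The decrease is $1-29\theta\ge m_2(1+\theta)$, and $(G_{k+1},d)=0$. So this is again a serious step with $t=1$. Since $Ad=q_k$ and $(y_k',d)=1/\sigma$, formula (3) produces (9) for $k+1$. This completes the induction.

### 3.3. The Null-Steps

The algorithm has now reached $Z_K$. From here on, $H$ denotes its inverse matrix at this center. The vectors $y_i,y_i'$ $(i<K)$, $y_K$ and $q_K$ are $H$-orthogonal, with $|y_i|_H^2=\sigma$ and $|y_i'|_H^2=1/\sigma$.

We claim that, for $k<K$, *no piece increases in the direction $w=H\eta_k$, and $\mathcal N_K$ is constant in this direction.* Indeed, $(y_k',w)=1$ and $(y_k,w)=-2\theta\sigma$, while $w$ is orthogonal to the other vectors just listed. Since $y_K=-q_K-\sigma G_K$, the three pieces of index $K$ are constant along $w$. Going backwards from $G_K$, we obtain $(J_i,w)\le0$ and $(G_i,w)\le0$ for all $i$. Finally, $(\xi_{i+1},w)\ge0$ by (8), so
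$$(q_i,w)=(\xi_{i+1},w)-\sigma(G_{i+1},w)\ge0.$$
This proves the claim.

By (8), the vectors
$$\chi_a=\xi_{ab+1}=\sum_{i=0}^{b-1}M^i\eta_{ab-i},\qquad a=1,\dots,r,$$
are $H$-orthogonal to each other and to $q_K$. They satisfy $|\chi_a|\le4$ and $|\chi_a|_H\ge M^{b-1}/\sqrt2$. Let $E$ be the matrix with columns $\chi_a/|\chi_a|_H$, so that $E^THE=I$.

At the points $X_k,Y_k,Z_k$, the product $(\chi_a,x)$ takes only the values $0$, $-3$ and $1$. Hence (7) gives, at all these points,
$$|E\nu_i|\le4\beta,\qquad|(E\nu_i,x-Z_K)|\le4\beta. \tag{10}$$

We now complete $F$ by adding the constant piece $F_K-2$ and the pieces
$$\mathcal C_i(x)=\mathcal N_K(x)+h_i\,(q_K-E\nu_i,\ x-Z_K),\qquad h_i=3-i/T,\qquad1\le i\le T.$$
At the points already visited we have $(q_K,x)\le0$, so $\mathcal C_i\le F_K-1+\theta/2$ by (10). The former objective is at least $F_K-1+\theta$ there. Thus Section 3.2 remains valid, with margin $\theta/2$.

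**Theorem 3:** *On the completed function $F$, with tolerance $\frac12$, the algorithm makes at least $s!$ consecutive null-steps at $Z_K$.*

**Proof:** Suppose that $\mathcal C_1,\dots,\mathcal C_{j-1}$ have been added to the bundle, where $j\le T$. Put
$$\tau=\frac1{1+|P_j|^2}\in[\tfrac12,1],\qquad d=\tau H(q_K+EP_j).$$
At $Z_K+d$, the piece $\mathcal N_K$ equals $F_K-1-\tau$. It is the largest of the first $3K$ pieces, by the last line of the table, the claim above and $P_j\ge0$. At the same point,
$$\mathcal C_i-\mathcal N_K=h_i\tau\,[1-(\nu_i,P_j)]. \tag{11}$$
By Theorem 2(i), $d$ and $v=-\theta-\tau$ are therefore feasible in (1).

Write $P_j=\sum\mu_i\nu_i$ as in Theorem 2(ii). Then $\sum\mu_i=|P_j|^2\le1$. Give $\mathcal C_i$ the multiplier $\tau\mu_i/h_i$, and give $\mathcal N_K$ the remaining weight. The combined gradient is
$$-q_K+\tau|P_j|^2q_K-\tau EP_j=-\tau(q_K+EP_j).$$
So (5) holds. Since $v<-\frac12$, the algorithm does not stop.

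By (11), the largest piece at $Z_K+d$ is $\mathcal C_j$. Its margin is at least $(h_j-h_i)/2$ over $\mathcal C_i$ for $i>j$, and at least 1 over all other pieces. Its value is at least $F_K-1+\tau>F(Z_K)$. Hence a null-step adds $\mathcal C_j$. Q.E.D.

### 3.4. Smoothing and Scaling

Denote all the pieces by $\ell_i$, with gradients $g_i$. They satisfy $|g_i|\le5M$. At each point $x$ visited above, the largest piece $\ell_j$ satisfies
$$\ell_j(x)-\ell_i(x)\ge\frac{|g_i-g_j|^2}{2R}\quad\text{for all }i. \tag{12}$$
For margins of at least $\theta/2$, this follows from $(10M)^2/(2R)=\theta/2$. In the remaining case the margin is at least $(h_j-h_i)/2$, while (7) and (10) give $|\nabla\mathcal C_i-\nabla\mathcal C_j|\le2(h_j-h_i)$.

With $\lambda$ ranging over the unit simplex, put
$$\tilde F(x)=\max_\lambda\left\{\sum\lambda_i\ell_i(x)+\frac1{2R}\Big(\sum\lambda_i|g_i|^2-\Big|\sum\lambda_ig_i\Big|^2\Big)\right\}.$$
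This is the Moreau envelope, with parameter $1/R$, of $\max_i\big(\ell_i+|g_i|^2/(2R)\big)$. It is therefore convex, and its gradient is $R$-Lipschitz and bounded by $5M$. Taking for $\lambda$ the vertices of the simplex shows that $\tilde F\ge F\ge-2K$.

The variance in parentheses is at most $\sum\lambda_i|g_i-g_j|^2$. Thus (12) gives $\tilde F(x)=\ell_j(x)$, and then $\nabla\tilde F(x)=g_j$ because $\tilde F\ge\ell_j$. The iterations described above are therefore the same for $\tilde F$.

**Proof of the lower bound in Theorem 1:** Take $f(x)=2\varepsilon\tilde F(x/\sqrt{2\varepsilon})$. By 1.4, the algorithm with tolerance $\varepsilon$ makes at least $s!$ iterations on $f$. The gradient of $f$ is $S$-Lipschitz and bounded by $5M\sqrt{2\varepsilon}\le1$. The initial gap is at most $4K\varepsilon$.

We have $\ln R=O(\ln M)$, so (7) gives $K=O(s+s^2\ln s/\ln R)$. Choose
$$s=\left\lfloor c_1\sqrt{\frac{\ln R}{\varepsilon\ln(1/\varepsilon)}}\right\rfloor$$
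with a small constant $c_1>0$. For small $\varepsilon$, we obtain $K\le1/(4\varepsilon)$ and $s\ge\varepsilon^{-1/3}$. Then (4) holds, the dimension $2K$ is at most $1/\varepsilon$, and $\ln s!\ge\frac12s\ln s$ gives the bound. Q.E.D.

## 4. THE UPPER BOUND

### 4.1. The Size of the Matrices

The example needs many large eigenvalues of $H$ at once. Accordingly, let $D(H)$ be the sum of the logarithms of the eigenvalues of $H$ that exceed 1.

**Theorem 4:** *Suppose that (4) holds, that the gradient is $S$-Lipschitz with $S\le\infty$, and that $R=\min(S,1/\varepsilon)\ge2$. Then there are at most $1/(m_2\varepsilon)$ serious steps, and every matrix satisfies $D(H)=O(\varepsilon^{-1}\ln R)$.*

**Proof:** By (2), the stepsizes $t\ge1$ have sum at most $1/(m_2\varepsilon)$.

The constraint of the center in (1), together with (2), gives $(y,d)\ge(1-m_1)|v|$. The update (3) multiplies $\det A$ by
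$$\frac{(y,d)}{t\,(d,Ad)}\ge\frac{1-m_1}{t}.$$
Hence $\ln\det H\le O(1/\varepsilon)$.

The last term of (3) has trace at most $4/((1-m_1)\varepsilon)$. Its trace is also at most $S$, by the usual inequality $|y|^2\le S(y,td)$ for smooth convex functions. After $k$ updates, $A$ is thus bounded above by $I$ plus $k$ positive semidefinite matrices of rank one and trace $O(R)$. The determinant of this bound is at most $(1+O(R))^k$, so $D(A)=O(k\ln R)$.

Finally, $D(H)=\ln\det H+D(A)$. Q.E.D.

### 4.2. A Counting Theorem

We isolate the properties of a series of null-steps that the count requires. Write $|u|_B^2=(u,Bu)$.

**Theorem 5:** *Let $B$ be positive definite, and let $D\ge3$ be an integer with $D(B^{-1})\le D$. Consider points $z_1,\dots,z_T$, numbers $\omega_1\le\dots\le\omega_T$, and finitely many affine functions $a_i$, $i\le T$, with $|\nabla a_i|\le1$. Indices $i\le0$ are allowed. Suppose that, for all $1\le j,k\le T$:*

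(a) *$h_j:=a_j(z_j)\ge1$; $\ a_i(z_j)\le h_j$ for all $i$; and $a_i(z_j)\le0$ for $i<j$;*

(b) *$|z_j-z_k|_B^2\le|\omega_j-\omega_k|$;*

(c) *$\sum_{i<j}\lambda_i^ja_i(z_k)\ge\omega_j-\omega_k$, where the $\lambda_i^j\ge0$ do not depend on $k$ and vanish unless $a_i(z_j)=0$.*

*Then $T\le(1+\omega_T-\omega_1)\exp\big(O(\sqrt{D\ln D})\big)$.*

**Proof:** Put $\gamma_0=\exp(-\sqrt{D\ln D})<\frac15$. We cut the sequence into consecutive parts on which $\omega$ varies by at most $\gamma_0$. It then suffices to prove $T\le\exp(O(\sqrt{D\ln D}))$ when $\omega_T-\omega_1\le\gamma_0$. The plan is to identify every index by a short sequence of choices from short lists.

By (b), $|z_j-z_k|^2\le e^D|\omega_j-\omega_k|$. By (a), distinct points are at distance at least 1, and $h_j\ge h_k-|z_j-z_k|$. Therefore
$$|\omega_j-\omega_k|\ge e^{-D}\quad(j\ne k),\qquad h_k/h_j\le1+e^{D/2}. \tag{13}$$
We also need the following inequality, valid for arbitrary vectors $u_l$:
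$$\ln\det\Big(I+\sum u_lu_l^T\Big)\le D+\sum|u_l|_B^2. \tag{14}$$
To obtain it, raise to 1 the eigenvalues of $B^{-1}$ that are below 1, and call the result $Q$. With $U=\sum u_lu_l^T$, we have
$$\det(I+U)\le\det(Q+U)\le\det Q\cdot\exp\operatorname{tr}(Q^{-1}U),$$
while $\det Q\le e^D$ and $Q^{-1}\le B$.

*(i) Few disjoint intervals carry large multipliers.* For $k\le j$, put
$$\Lambda(k,j)=\sum_{k\le i<j}\lambda_i^jh_i.$$
Let $n=5D$. Consider a set of consecutive indices on which $\omega$ varies by at most $\gamma$, where $\gamma>0$. For $k,j$ in this set, call the interval $]k,j]$ *heavy* if $\Lambda(k,j)\ge n^2\gamma$. We claim that there are no $n$ disjoint heavy intervals.

Suppose that $]k_1,j_1],\dots,]k_n,j_n]$ are such intervals, in increasing order. Put $i_{n+1}=j_n$. We choose $i_l\in[k_l,j_l[$ for $l=n,\dots,1$ in turn. By (a) and (c),
$$\sum_{k_l\le i<j_l}\lambda_i^{j_l}\sum_{m>l}|a_i(z_{i_m})|\le n\gamma\le\frac{\Lambda(k_l,j_l)}n.$$
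So we can choose $i_l$ with $\sum_{m>l}|a_{i_l}(z_{i_m})|\le h_{i_l}/n$.

Put $u_m=z_{i_m}-z_{i_{n+1}}$, $V=I+\sum_{m>l}u_mu_m^T$ and $g=\nabla a_{i_l}$. Then
$$(g,u_l)\ge h_{i_l},\qquad(g,Vg)\le1+h_{i_l}^2\le2h_{i_l}^2.$$
The Cauchy–Schwarz inequality gives $(u_l,V^{-1}u_l)\ge\frac12$. Adding $u_lu_l^T$ to $V$ therefore multiplies its determinant by at least $\frac32$. By (14), $n\ln\frac32\le D+n/5$, which is false for $n=5D$.

Now repeatedly mark the smallest right endpoint of a heavy interval that contains no mark. The intervals selected are disjoint. Hence fewer than $n$ marks suffice to meet every heavy interval.

*(ii) Short lists.* We show that each $k$ has a list of $O(D^5)$ indices with the following property. For every $j>k$, there are $k^*$ and a member $k'$ of the list such that
$$k\le k^*<k'\le j,\qquad h_{k^*}\le2h_i\ \ (k\le i<j),\qquad\Lambda(k',j)\le\frac{\omega_j-\omega_{k^*}}8. \tag{15}$$
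We reach $k'$ by four choices.

1. Let $k^*$ be the first index in $[k,j[$ that minimizes $\lfloor\log_2h_i\rfloor$. It is determined by $k$ and the minimum value. By (13), there are $O(D)$ possibilities.
2. Let $\Gamma$ be the power of 2 with $\Gamma\le\omega_j-\omega_{k^*}<2\Gamma$. Again there are $O(D)$ possibilities.
3. Divide $[\omega_{k^*}+\Gamma,\ \omega_{k^*}+2\Gamma[$ into $8n^2$ cells of length $\gamma=\Gamma/(8n^2)$. Take the cell containing $\omega_j$, and mark its indices as in (i).
4. Let $k_0$ be the first index of this cell. If $]k_0,j]$ is not heavy, take $k'=k_0$. Otherwise take the largest $i$ for which $]i,j]$ is heavy, and let $k'$ be a mark in $]i,j]$. There are at most $n$ possibilities.

In both cases $]k',j]$ is not heavy, which gives (15).

*(iii) Short sequences.* Fix $j>1$ and write $\lambda_i=\lambda_i^j$. Starting from $k_0'=1$, apply (ii) until $j$ is reached:
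$$k_0'\le k_1^*<k_1'\le k_2^*<\dots<k_p'=j.$$
It remains to bound $p$. Put
$$\gamma_l=\omega_j-\omega_{k_l^*},\qquad u_l=\frac{z_{k_l^*}-z_j}{\sqrt{\gamma_l}},\qquad b_l=\sum_{k_l^*\le i<k_l'}\lambda_ia_i.$$
The $\gamma_l$ decrease, $|u_l|_B\le1$, and $b_l(z_j)=0$.

Let $c\in[-1,1]^p$ have $c_l=1$, and evaluate $\sum\lambda_ia_i-\sum c_mb_m$ at $z_{k_l^*}$. The coefficient of each $a_i$ lies in $[0,2\lambda_i]$. The terms with $i<k_l^*$ are nonpositive, and those with $k_l^*\le i<k_l'$ vanish. By (a) and (15), the others sum to at most $4\Lambda(k_l',j)\le\gamma_l/2$. Comparing with (c), we obtain
$$\sum_mc_m(\nabla b_m,u_l)\ge\tfrac12\sqrt{\gamma_l}. \tag{16}$$

For $e^{-D}\le\delta\le\gamma_0$, consider the indices $l$ with $\delta^{3/2}\le\gamma_l\le\delta$. Discard the first, and suppose that $q$ remain. For each remaining index $m$, (15) gives
$$|\nabla b_m|\le\Lambda(k_{m-1}',j)\le\delta/8.$$
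Form the $q\times q$ matrix with entries $(\nabla b_m,u_l)$ on these indices. By (16), it stretches every vector, in the maximum norm, by at least $\delta^{3/4}/2$. Its determinant is therefore at least $(\delta^{3/4}/2)^q$ in absolute value.

On the other hand, this determinant is at most $\prod|\nabla b_m|$ times the volume spanned by the $u_l$. By (14), this product is at most $(\delta/8)^qe^{(D+q)/2}$. It follows that $q\le2D/\ln(1/\delta)$. Including the discarded index, there are at most $3D/\ln(1/\delta)$ indices.

Summing over $\delta=\gamma_0^{(3/2)^i}$, $i=0,1,\dots$, we obtain
$$p\le\frac{9D}{\ln(1/\gamma_0)}=9\sqrt{\frac D{\ln D}}.$$
Every $j$ is thus reached by at most this many choices, each from a list of length $O(D^5)$. Hence $T\le\exp(O(\sqrt{D\ln D}))$. Q.E.D.

### 4.3. The Number of Null-Steps

**Theorem 6:** *Let $f$ be convex with subgradients of norm at most 1, and let $\varepsilon\le1$. Let $H$ be any positive definite matrix with $D(H)\le D$, where $D\ge3$ is an integer. Then the algorithm makes at most*
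$$\varepsilon^{-1}\exp\big(O(\sqrt{D\ln D})\big)$$
*consecutive null-steps with the matrix $H$.*

**Proof:** Number the null-steps of the series from 1, and give nonpositive indices to the linearizations already present. Let $d_j,v_j$ solve (1) at the $j$-th step, with value $w_j$ and multipliers $\lambda^j$. Write $\tilde a_i(d,v)=(g_i,d)-\alpha_i-v$. From (5),
$$\sum_{i<j}\lambda_i^j\,\tilde a_i(d_k,v_k)=w_j-w_k+\tfrac12|d_k-d_j|_A^2. \tag{17}$$
For $k>j$ the left-hand side is nonpositive, so
$$|d_k-d_j|_A^2\le2(w_k-w_j). \tag{18}$$
Also $|v_j|/2\le|w_j|\le|v_j|$. The stopping test and the constraint of the center then give $\varepsilon/2<|w_j|\le e^D/2$.

Group the steps according to $\mu\le|w_j|<2\mu$, for $\mu=\varepsilon/2,\varepsilon,2\varepsilon,\dots$. Within one group, rescale as in 1.4 so that $1\le|w_j|<2$. The subgradients are then bounded by $L=\max(1,\mu^{-1/2})$, and $|d_j|_A\le2$. By (18),
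$$|v_j-v_k|\le|w_j-w_k|+2|d_j-d_k|_A\le4|w_j-w_k|^{1/2}.$$
With $\kappa=1-m_2$, put
$$z=\frac{\sqrt2}{\kappa}\begin{pmatrix}Ld\\ v\end{pmatrix},\qquad a_i=\frac{\tilde a_i}{\kappa},\qquad B=\begin{pmatrix}A&0\\0&1\end{pmatrix},\qquad\omega_j=\frac{36L^2}{\kappa^2}\,w_j.$$
As a function of $z$, each $a_i$ has gradient of norm at most 1.

Hypothesis (a) of Theorem 5 follows from the null-step test, from $\ell_i\le f$, and from feasibility in (1). Hypothesis (b) follows from the bounds on $d_j-d_k$ and $v_j-v_k$. Hypothesis (c) follows from (17), after multiplying the multipliers by $36L^2/\kappa$.

The group therefore has at most $L^2\exp(O(\sqrt{D\ln D}))$ steps. The sum of $L^2$ over the groups is $O(D+1/\varepsilon)$. Q.E.D.

**Proof of the upper bound in Theorem 1:** By Theorem 4, there are $O(1/\varepsilon)$ series of null-steps. Theorem 6 applies to each with $D=O(\varepsilon^{-1}\ln R)$, and then $\ln D=O(\ln(1/\varepsilon))$. Q.E.D.

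## 5. VARIANTS

5.1. Theorem 6 does not depend on the updating formula. If $H$ is kept equal to $I$, it gives the familiar total of $O(\varepsilon^{-2})$ iterations under (4). More generally, the total is polynomial in $1/\varepsilon$ under any safeguard that enforces
$$D(H)=O\!\left(\frac{\ln^2(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\right).$$
Such a safeguard still allows $\|H\|$ to grow faster than every power of $1/\varepsilon$.

5.2. The exponent $\sqrt{D\ln D}$ in Theorem 6 cannot be replaced by $o(\sqrt{D\ln D})$. Otherwise the proof of the upper bound would contradict the lower bound of Theorem 1.

5.3. The example concerns the algorithm of 1.1, in exact arithmetic, with a dimension that grows as $\varepsilon$ decreases. It does not cover the two modifications suggested in [7, Section 4.5]: diagonal matrices, and a second trial at $t=0.1$. Finally, we have counted the iterations until the test $v\ge-\varepsilon$ succeeds. What this test then guarantees depends on the smallest eigenvalue of $H$ [7, Theorem 1], which is a separate question.

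## REFERENCES

[1] Abbasi-Yadkori, Y., D. Pál, and C. Szepesvári, Improved Algorithms for Linear Stochastic Bandits, *Advances in Neural Information Processing Systems*, 24 (2011).

[2] De Loera, J.A., J. Haddock, and L. Rademacher, The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm is Exponential, *SIAM Journal on Computing*, 49 (2020).

[3] Díaz, M., and B. Grimmer, Optimal Convergence Rates for the Proximal Bundle Method, *SIAM Journal on Optimization*, 33 (2023).

[4] Du, Y., and A. Ruszczyński, Rate of Convergence of the Bundle Method, *Journal of Optimization Theory and Applications*, 173 (2017).

[5] Kiwiel, K.C., Efficiency of Proximal Bundle Methods, *Journal of Optimization Theory and Applications*, 104 (2000).

[6] Klee, V., and G.J. Minty, How Good is the Simplex Algorithm?, in O. Shisha, ed., *Inequalities III*, Academic Press, New York, 1972.

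[7] Lemaréchal, C., *Nonsmooth Optimization and Descent Methods*, RR-78-4, International Institute for Applied Systems Analysis, Laxenburg, Austria, 1978.

[8] Lewis, A.S., and M.L. Overton, Nonsmooth Optimization via Quasi-Newton Methods, *Mathematical Programming*, 141 (2013).

[9] Mifflin, R., D. Sun, and L. Qi, Quasi-Newton Bundle-Type Methods for Nondifferentiable Convex Optimization, *SIAM Journal on Optimization*, 8 (1998).

[10] Nesterov, Yu., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[11] Powell, M.J.D., Some Global Convergence Properties of a Variable Metric Algorithm for Minimization without Exact Line Searches, in *Nonlinear Programming*, SIAM-AMS Proceedings IX, Providence, 1976.

[12] Russo, D., and B. Van Roy, Eluder Dimension and the Sample Complexity of Optimistic Exploration, *Advances in Neural Information Processing Systems*, 26 (2013).

[13] Taylor, A.B., J.M. Hendrickx, and F. Glineur, Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods, *Mathematical Programming*, 161 (2017).

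[14] Xie, Y., *BFGS on Convex Nonsmooth Functions: Convergence and Failure*, arXiv:2611.39599, 2026.
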